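# WHEATSTONE BRIDGES AND FALSE LOCAL SOLUTIONS OF SINGLE-ORIGIN DEMAND ESTIMATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating origin-destination demand from traffic counts is a nonconvex problem which is usually solved by local methods. We ask which networks can trap such methods, and answer the question for two-way networks with a single origin and separable, continuous, strictly increasing travel times. The only obstruction is a Wheatstone network between two terminals whose bridge joins a transit node to a node other than the origin. If it is absent, any two equilibrium flows are joined by a path of equilibria along which every arc flow is monotone. Least squares estimation from exact counts on all arcs then has no false local minimizer, and the maximal error has connected level sets for arbitrary counts on any set of arcs. If it is present, both properties fail for suitable affine travel times, weights and exact counts. The obstruction can be detected in polynomial time. A consequence is that adding a correct prior estimate of the demand can create false local minimizers.

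**Keywords.** Inverse Complementarity Problem, Local Minimizer, Network Topology, OD-demand Estimation, Wardrop Equilibrium

## 1 Introduction

Equilibrium models of road traffic need origin-destination (OD-) demands, and these are commonly calibrated against traffic counts, cf. [9, 15]. Scholtes [14] showed that, for convex piecewise linear travel times and a weighted $l_1$, $l_2$ or $l_\infty$ distance, the calibration is an inverse linear complementarity problem. He extended the simplex and active set methods so that they compute local solutions of such problems. A local solution may, however, be far from the demand which produced the counts. This is usually attributed to the bilevel nature of the problem, cf. [4], an explanation which makes no use of the network. We wish to know which networks actually produce false local solutions.

For a single OD-pair one can guess the answer. The arc flows grow with the demand, whatever the travel times, precisely if the network is series-parallel. This goes back to Duffin [8], see also [10], and Milchtaich [13] proved that the same networks are the ones immune to Braess's paradox. Extensions of these results to several OD-pairs again rest on series-parallel conditions, [5, 6]. They require the equilibrium to respond well to *every* change of a given kind. An estimation method needs only *one* good way of changing the demands, and it may change several of them together. We shall see that this leads to a much larger class of networks, in which every connected graph occurs. What matters is the position of the transit nodes, at which no trip starts or ends.

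Our main result characterizes this class among the two-way networks with one origin, an arbitrary set of destinations, and separable, continuous, strictly increasing travel times. We are not aware of an earlier characterization of this kind for an estimation problem.

Section 2 introduces the model and an example. Section 3 relates false local solutions to monotone paths of equilibria. The characterization is stated in Section 4, and Section 5 explains how a descent direction is found. Section 6 treats prior demand estimates and complete OD-matrices, and Section 7 discusses the scope of the results. All proofs are in the appendix.

## 2 A false local solution: A motivating example

A *two-way network* consists of a connected graph $G=(V,E)$, possibly with parallel edges, an origin $s\in V$, and a nonempty set $D\subseteq V\setminus\{s\}$ of destinations. The origin and the destinations are the *terminals*. All other nodes are *transit nodes*. A *route* is a simple path from $s$ to a destination, and it may pass through other destinations.

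Each edge gives rise to two opposite arcs. Each arc $a$ has its own travel time $c_a:[0,\infty)\to(0,\infty)$, which we assume throughout to be continuous and strictly increasing.

Every demand $T\in\mathbb R^D_+$ induces a unique equilibrium arc flow $f\ge0$, cf. [2]. It is characterized by two conditions. The net inflow is $T_v$ at a destination $v$ and zero at a transit node, and there is a potential $u\in\mathbb R^V$ with

$$u_j-u_i\le c_a(f_a)\quad\text{for all arcs } a=(i,j),\quad\text{with equality if } f_a>0. \tag{1}$$

Let $\mathcal F$ be the closed set of all equilibrium flows. The map from $T$ to $f$ is a homeomorphism of $\mathbb R^D_+$ onto $\mathcal F$. Given counts $\hat f$ and weights $\omega\ge0$, the estimation problem is therefore to minimize one of the distances

$$d_1(f)=\sum_a\omega_a|f_a-\hat f_a|,\qquad d_2(f)=\sum_a\omega_a(f_a-\hat f_a)^2,\qquad d_\infty(f)=\max_a\,\omega_a|f_a-\hat f_a|$$

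over $\mathcal F$. An arc without a counter has weight zero. The counts are called *exact* if $\hat f\in\mathcal F$. A local minimizer is called *false* if it is not global.

Consider the network with nodes $s,v,w,t$, the single destination $t$, and

$$c_{sv}(\xi)=c_{wt}(\xi)=1+9\xi,\qquad c_{vw}(\xi)=1+\xi,\qquad c_{sw}(\xi)=c_{vt}(\xi)=42+\xi.$$

The reverse arcs are too slow to be used. For $T\le4$ all traffic takes the route $(s,v,w,t)$. For $T=4+6\tau$ with $0\le\tau\le1$ the equilibrium is

$$f_{sv}=f_{wt}=4+\tau,\qquad f_{vw}=4-4\tau,\qquad f_{sw}=f_{vt}=5\tau.$$

Suppose the true demand is $2$ and all arcs are counted without error and with unit weights. On the latter range $d_2=12-8\tau+68\tau^2$, so $T=74/17$ is a strict false local minimizer.

Our results show that this trap disappears if $v$ and $w$ are admitted as destinations, although their true demands are zero. It then disappears for all travel times, positive weights and exact counts. Admitting only one of the two nodes does not give this guarantee.

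## 3 Monotone paths of equilibria

A continuous path $f(\cdot):[0,1]\to\mathcal F$ is *monotone* if each component $f_a(\cdot)$ is either nondecreasing or nonincreasing. We call $\mathcal F$ *monotonically connected* if any two of its points are joined by such a path. This notion and its relevance for the maximum norm are known from approximation theory, cf. [1, 3]. It has the following elementary consequences.

**Proposition 1** *Suppose $\mathcal F$ is monotonically connected, and let the counts and the nonnegative weights be arbitrary.*

1. *All level sets $\{f\in\mathcal F\mid d_\infty(f)\le\eta\}$ are connected, and $d_\infty$ is nonincreasing along every monotone path that ends in a global minimizer.*
2. *If $d$ is $d_1$ or $d_2$ and the monotone path $f(\cdot)$ ends in a global minimizer $f^*$, then $d(f(\tau'))\le d(f(\tau))+d(f^*)$ whenever $\tau\le\tau'$.*
3. *If the counts are exact and the weights are positive, then $d_1$ and $d_2$ have no false local minimizer.*
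4. *If the travel times are piecewise linear with $m$ pieces in total, then any two equilibrium flows are joined by a monotone path of at most $m+1$ line segments.*

Exact counts on all arcs determine the demand directly, so statement 3 is mainly a test of the local approach. Statements 1 and 2 apply to incomplete and noisy counts. For noisy counts $d_2$ can have false local minimizers even on two parallel roads, where $\mathcal F$ may be a bent line. Statement 2 shows that the barrier around such a point is no higher than the optimal value.

Statement 4 should be compared with the examples of [11], in which the equilibrium flows of a single OD-pair form a curve with exponentially many segments.

## 4 The characterization

A *Wheatstone network* in $G$ is a subgraph of the form

```
               v
             / | \
     b --- b'  |  t' --- t
             \ | /
               w
```

The seven lines, which we call *links*, stand for paths that meet only as shown. The *tails* from $b$ to $b'$ and from $t'$ to $t$ may have length zero. The nodes $b,t$ are the *poles* and the link from $v$ to $w$ is the *bridge*. We call the Wheatstone network *critical* if its poles are terminals and its bridge joins a transit node to a node other than the origin.

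To test for such subgraphs, we first delete all edges and nodes which lie on no route. We then merge parallel edges and suppress transit nodes of degree two for as long as possible. The result is the *reduced network*. Two nodes are *triply connected* if they are joined by three internally disjoint paths.

**Proposition 2** *For a two-way network with a single origin the following statements are equivalent.*

1. *There is no critical Wheatstone network.*
2. *In the reduced network no transit node is triply connected to a node other than the origin.*
3. *For all continuous, strictly increasing, positive travel times, $\mathcal F$ is monotonically connected.*
4. *For all affine travel times, exact counts and positive weights, $d_2$ has no false local minimizer.*
5. *For all affine travel times, exact counts and positive weights, the level sets of $d_\infty$ are connected.*

Statement 2 can be checked in polynomial time. If a new node is joined to all terminals, then an edge lies on a route precisely if it is in the same block as the new edge at $s$. Triple connection is decided by a maximal flow computation.

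For a single destination, statement 1 says that the routes form a series-parallel network. With several destinations it holds, for instance, in the following cases:

- $G$ is arbitrary and there are no transit nodes.
- Every cycle passes through the origin, and $D$ is arbitrary.
- No two cycles share an edge, and $D$ is arbitrary.

Two of the implications are provided by the following lemmas.

**Lemma 3** *If a transit node of the reduced network is triply connected to a node other than the origin, then there is a critical Wheatstone network.*

**Lemma 4** *Suppose there is a critical Wheatstone network. Then there are affine travel times, flows $f,\hat f\in\mathcal F$ and a closed ball around $f$, not containing $\hat f$, with the following property. For $d=d_2$ and for $d=d_\infty$ there are positive weights such that $d(f')>d(f)$ for all $f'\in\mathcal F$ on the boundary of the ball.*

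## 5 Finding a descent direction

The main step in the proof of Proposition 2 is to move from one equilibrium a little towards another, without letting any arc flow move the wrong way. For piecewise linear data this is a question about linear resistor networks.

We orient each edge arbitrarily and work with signed flows $y\in\mathbb R^E$. The net inflow at $v$ is denoted by $\operatorname{div}y(v)$. For a potential $\pi$ and an edge $e=(i,j)$ we put $\nabla_e\pi=\pi_j-\pi_i$. A flow $y$ is *graded* if there is a potential $\delta$ with $\operatorname{sign}y_e=\operatorname{sign}\nabla_e\delta$ for all $e$. For real numbers we write $\xi\sqsubseteq\eta$ if $\xi=0$ or $\xi\eta>0$.

**Lemma 5** *Let $G$ be a connected simple graph, which need not contain $s$. Let $X$ be a set of nodes other than $s$, none of which is triply connected to a node other than $s$. For every graded flow $y\ne0$ and all conductances $g_e>0$ there is a potential $\pi$ such that the flow $z_e=g_e\nabla_e\pi$ is nonzero and*

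$$\begin{array}{ll} z_e\sqsubseteq y_e & \text{for all edges } e,\\ \operatorname{div}z(v)\sqsubseteq\operatorname{div}y(v) & \text{for } v\in X,\\ \operatorname{div}z(v)>0\ \Rightarrow\ \operatorname{div}y(v)>0 & \text{for } v\notin X\cup\{s\}.\end{array} \tag{2}$$

In the application $X$ is the set of transit nodes, $y$ is the current flow minus the target flow, and $-z$ is the direction of movement. The three conditions keep the movement monotone, preserve flow conservation, and keep the demands nonnegative. We do not assume that $\operatorname{div}y$ vanishes on $X$, and this is what makes an induction possible.

The induction starts by lowering the potential on the set where $\delta$ is maximal. This is the truncation familiar from maximum principles, and without transit nodes it traces a tropical segment in the sense of [7]. A transit node of higher degree is handled by cutting the network at that node and, if necessary, at the origin.

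## 6 The estimation model revisited

The model of [14] uses route flows as variables. A local minimizer of that model, with the travel time variables equal to the minimal travel times, gives a local minimizer over $\mathcal F$. Indeed, by Hoffman's error bound a nearby equilibrium flow has a nearby decomposition into routes, and by (1) all these routes are quickest. Hence, for exact counts, positive weights and the distance $d_1$ or $d_2$, such a point is a global solution if there is no critical Wheatstone network.

The objective in [14] may also contain a prior estimate $\hat T$ of the demand. Suppose priors are available on a set $D'\subseteq D$ and we minimize

$$d_2(f)+\sum_{v\in D'}\gamma_v(T_v-\hat T_v)^2. \tag{3}$$

We call the data exact if $\hat f$ is the equilibrium flow for $\hat T$.

**Proposition 6** *In a two-way network with a single origin, (3) is free of false local minimizers for all affine travel times, exact data and positive weights if and only if no Wheatstone network between two terminals has a bridge which joins a transit node or a node of $D'$ to a node other than the origin.*

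A destination with a prior thus behaves like a transit node. Take the graph of Section 2 with $D=\{v,w,t\}$. Exact counts with positive weights never produce a false local minimizer of $d_2$. If the true demand at $v$ is supplied as well, one appears for suitable data.

With many origins there is a case in which the topology plays no role.

**Proposition 7** *Consider any directed network with separable, continuous, strictly increasing, positive travel times, in which all simple paths may be used and the tail and head of every arc form an OD-pair. Then the set of equilibrium flows is monotonically connected.*

Statements 1 to 3 of Proposition 1 therefore hold when a complete node-to-node OD-matrix is estimated. They refer to the arc flows, which in this case no longer determine the demand.

## 7 Conclusions and extensions

In two-way networks with a single origin, one configuration decides whether least squares estimation from exact and complete counts can have false local solutions. Its absence also gives the guarantees of Proposition 1 for arbitrary counts.

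Reversing all arcs yields the same characterization for a single destination. Arc capacities do not destroy monotone connectedness, since a monotone path respects all bounds satisfied by its ends. One-way roads do not destroy it either. Given two equilibria, one adds the missing arcs with travel times so large that neither equilibrium uses them, and they remain unused along a monotone path.

The converse in Lemma 4 does use two-way roads and the freedom to choose weights. We have not characterized directed networks, general sets of OD-pairs, or objectives containing measured travel times. Proposition 1 shows that a short path to a solution exists, but it does not bound the number of iterations of a particular active set rule.

## 8 Appendix: Proofs of propositions

Besides Menger's theorem on disjoint paths we use two classical results.

*Duffin's theorem* ([8], see also [13]). Suppose every edge of a connected graph lies on a simple path between two given nodes. Then either the graph reduces to a single edge by merging parallel edges and suppressing other nodes of degree two, or it contains a Wheatstone network with the given nodes as poles.

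*Menger's segment theorem* ([12]). Suppose that for any two distinct points $p,q$ of a complete metric space there is a third point $r$ with $\rho(p,r)+\rho(r,q)=\rho(p,q)$. Then any two points are the ends of an isometric image of an interval.

**Proposition 1** (Consequences of monotone connectedness)

*Proof.* Along a monotone path we have, for $\tau\le\tau'$,

$$|f_a(\tau')-\hat f_a|\le\max\{|f_a(\tau)-\hat f_a|,\ |f_a(1)-\hat f_a|\}.$$

This gives statements 1 and 2. If the path ends in $\hat f$, then no error increases, and some error decreases as soon as the path leaves its starting point. This gives statement 3.

For statement 4, let $\xi$ be the left end of a linear piece of $c_a$. Along a monotone path the truth value of $f_a(\tau)>\xi$ changes at most once. Hence $[0,1]$ splits into at most $m+1$ intervals, inside which each arc is either unused or is used and stays on one piece. With these alternatives fixed and the pieces taken closed, the equilibrium conditions are linear in $(f,u)$ and describe a polyhedral subset of $\mathcal F$. On each interval we may therefore replace the path by a line segment, and it remains monotone. □

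**Proposition 2** (The characterization)

*Proof.* Statement 1 implies 2 by Lemma 3, and statement 3 implies 4 and 5 by Proposition 1. In the situation of Lemma 4, a minimizer of $d_2$ over the equilibrium flows in the ball is a false local minimizer. Moreover, the level set of $d_\infty$ through $f$ contains $\hat f$ and misses the boundary of the ball. Hence each of 4 and 5 implies 1. It remains to show that 2 implies 3.

We delete all edges and nodes which lie on no route. An equilibrium uses at most one arc of each edge, so it is described by a signed flow $x$, and a path is monotone if it is monotone in $x$. For $e=(i,j)$ put

$$\varphi_e(\xi)=c_{ij}(\xi)\ \text{ if }\xi>0,\qquad\varphi_e(0)=0,\qquad\varphi_e(\xi)=-c_{ji}(-\xi)\ \text{ if }\xi<0.$$

The equilibrium $x(T)$ is the unique minimizer of $\sum_e\int_0^{x_e}\varphi_e$ among the flows with demand $T$.

We first treat this minimization problem with every $\varphi_e$ replaced by an increasing piecewise linear bijection of $\mathbb R$. The optimality condition is then $\varphi_e(x_e)=\nabla_eu$ for some potential $u$, and the set $\mathcal X$ of all $x(T)$ with $T\ge0$ is closed. Let $x\ne\hat x$ be points of $\mathcal X$ with potentials $u,\hat u$ and demands $T,\hat T$. Then $y=x-\hat x$ is graded by $\delta=u-\hat u$. Let $1/g_e$ be the one-sided slope of $\varphi_e$ at $x_e$ in the direction of $\hat x_e$, with $g_e=1$ if $y_e=0$.

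We carry $y$ and $g$ to the reduced network. For parallel edges we add flows and conductances. For edges in series we keep the common flow and add the resistances $1/g_e$. The flow remains nonzero and graded. Lemma 5 applies with $X$ the set of transit nodes, and its solution lifts to a solution $\pi,z$ of (2) in the unreduced network.

For small $\epsilon>0$ we have $\varphi_e(x_e-\epsilon z_e)=\nabla_e(u-\epsilon\pi)$ for all $e$. The flow $x-\epsilon z$ is conserved at the transit nodes. Its demands are nonnegative, because $\operatorname{div}z(v)>0$ implies $T_v>\hat T_v\ge0$. Thus $x-\epsilon z$ is a point of $\mathcal X$ which differs from $x$ and $\hat x$ and lies between them in each component. By Menger's segment theorem for the $l_1$-metric, $x$ and $\hat x$ are joined in $\mathcal X$ by a path of length $\|x-\hat x\|_1$. Such a path is monotone.

For the original $\varphi_e$, let $\varphi^k_e$ interpolate $\varphi_e$ at the multiples of $1/k$ in $[-k,k]$ and have slope one elsewhere. The corresponding objectives converge locally uniformly. Their minimizers $x^k(T)$ contain no directed cycle, so their components are bounded by the total demand. Since the limit problem has a unique minimizer, $T^k\to T$ implies $x^k(T^k)\to x(T)$.

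Now join $x^k(T)$ to $x^k(\hat T)$ by a monotone path of constant speed. By the Arzelà-Ascoli theorem a subsequence of these paths converges to a monotone path from $x(T)$ to $x(\hat T)$. The demands converge along with the flows, so the limit path consists of equilibria. □

**Lemma 3** (From a triple connection to a critical Wheatstone network)

*Proof.* A Wheatstone network in the reduced network lifts to the original one with the same poles and bridge ends. We may therefore assume that $G$ is reduced. Suppose there is no critical Wheatstone network. We first show:

(∗) *After the removal of at most two nodes, every component contains a terminal.*

Let $C$ be a component consisting of transit nodes. Every edge meeting $C$ lies on a route, which must enter and leave $C$ through two removed nodes. These edges form a network between the two nodes which is not a single edge and admits no reduction. By Duffin's theorem it contains a Wheatstone network, whose bridge ends lie in $C$. Prolonging its tails along a route through $C$ makes it critical. This proves (∗).

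Let the transit node $v$ be joined to $w\ne s$ by three internally disjoint paths. At least two of them have inner nodes, since $G$ is simple. Suppose the inner nodes meet two components of $G-v-w$. In each of these components take a shortest path from a terminal to the inner nodes. These two paths are the tails of a critical Wheatstone network, a contradiction.

Hence some path joins the interiors of two of the three paths and otherwise avoids all three. This gives a subdivision of $K_4$ with branch node $v$. We view it as a cycle $Z$ in $G-v$ with three *spokes* from $v$ to $Z$, disjoint apart from $v$.

By (∗) no single node separates $Z$ from the terminals in $G-v$. So there are two disjoint paths in $G-v$, possibly trivial, from the terminals to $Z$, each meeting the terminals only in its first node and $Z$ only in its last. If $s\in Z$, we may take the trivial path at $s$ as one of them. Their last nodes divide $Z$ into two closed segments.

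If one segment contains all three spoke ends, we select it. Otherwise each segment has a spoke end in its interior, and we select a segment which contains two spoke ends. One of its end nodes is not a spoke end, and we prolong the third spoke to that node along the other segment.

The two paths and the selected segment form a path $P$ between two terminals. It avoids $v$, and $s$ is not an inner node of it. Cut each spoke where it first meets $P$. The three meeting points are distinct, and the middle one is not $s$. Thus $P$ and the spokes form a critical Wheatstone network whose bridge is the middle spoke, a contradiction. □

**Lemma 4** (Construction of a trap)

*Proof.* Let $v$ be a transit end of the bridge and $w\ne s$ the other end. Take a shortest path from $s$ to the Wheatstone network. We call it the *feeder* and denote its last node by $r$.

If $r$ is not on the bridge, ends included, we may suppose by symmetry that it is on the side of $b$. If $r$ lies on the tail, we replace the part of the tail between $r$ and $b$ by the feeder. Otherwise we discard the tail, and use $r$ as $b'$ and the feeder as tail. We are left with two cases:

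(I) $b=s$, and no separate feeder is needed.

(II) $r$ lies on the bridge, and $b$ is a destination.

By the same kind of modification we make the first terminal on the path from $v$ through $t'$ to $t$ the new pole $t$. Then $t$ is a destination and all earlier nodes of this path are transit nodes.

Let $n=|V|$. The following table orients the links and defines slopes and signed flows $y$ and $\hat x$. The slope of a link is divided equally among its edges. Trivial paths are ignored.

| link | slope | $y$ | $\hat x$ in case (I) | $\hat x$ in case (II) |
|---|---|---|---|---|
| $b\to b'$ | $1$ | $3$ | $2$ | $-5$ |
| $b'\to v$ | $1$ | $2$ | $1$ | $-3$ |
| $b'\to w$ | $3$ | $1$ | $1$ | $-2$ |
| $v\to w$ | $1$ | $1$ | $1$ | $-3$ before $r$, $3$ after $r$ |
| $v\to t'$ | $1$ | $1$ | $0$ | $0$ |
| $w\to t'$ | $4n$ | $2$ | $2$ | $1$ |
| $t'\to t$ | $1$ | $3$ | $2$ | $1$ |

In case (II) the feeder has $\hat x=6$ and $y=0$. All other edges carry no flow. Let $\hat f$ and $f$ be the arc flows of $\hat x$ and $x=\hat x+y$. Both have nonnegative demands, which vanish except at the poles.

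The arcs used by $f$ form an acyclic graph. Those in the Wheatstone network receive the slopes of the table, and all other arcs receive slope one. Choose a potential $u$ which increases along the arcs used by $f$, and define their free-flow times $c_a(0)$ by equality in (1). They are positive if $u$ increases steeply enough.

Next put $\delta_{b'}=0$, $\delta_v=2$, $\delta_w=3$ and $\delta_{t'}=3+8n$. Let $\delta$ rise by $3$ along each nontrivial tail, vary linearly along the links, and be constant on the feeder. Then $\nabla_e\delta$ equals slope times $y_e$, except on the link $v\to t'$, where it is larger and $\hat f$ vanishes. Hence $\hat f$ satisfies (1) with the potential $u-\delta$ on all arcs used by $f$. Extend both potentials arbitrarily, and give the remaining arcs free-flow times which exceed all potential differences. Then $f,\hat f\in\mathcal F$.

Let $K$ be the polyhedral cone of signed flows $z$ on the Wheatstone network with the following properties:

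- Slope times $z_e$ equals $\nabla_e\pi$ for some potential $\pi$.
- $\operatorname{div}z\le0$ at all nodes other than $b,t,s$, with equality at transit nodes.

We claim that $z\in K$ and $z\ge0$ imply $z=0$. Along each link other than the bridge, $z$ is nondecreasing. Let $z_1$ be its last value on $b'\to v$, $z_2$ its constant value on $v\to t'$, $z_3$ its last value on $b'\to w$, and $z_4$ its first value on $w\to t'$. The conditions at $v$ and $w$ give $z_2\le z_1$ and $z_3\le z_4$. The bridge gives $\pi_v\le\pi_w$, and therefore

$$z_1/n\le\pi_v-\pi_{b'}\le\pi_w-\pi_{b'}\le3z_3,\qquad 4nz_4\le\pi_{t'}-\pi_w\le\pi_{t'}-\pi_v=z_2.$$

Thus $z_1\le\frac34z_1$, and all four values vanish. It follows that $\pi_{b'}=\pi_v=\pi_w=\pi_{t'}$, so $z$ vanishes on the five inner links. The conditions on $\operatorname{div}z$ then make it vanish on the tails. This proves the claim. Separating $K$ from the unit simplex, we obtain a vector $\lambda>0$ with $\lambda^\top z\le0$ for all $z\in K$.

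Let $A_0$ be the set of arcs of the Wheatstone network which are used by $f$. Choose a closed ball around $f$ which excludes $\hat f$ and in which all flows on $A_0$ are positive. Let $S$ be the compact set of equilibrium flows on its boundary. Let $S_0\subseteq S$ consist of those which agree with $f$, and hence with $\hat f$, outside $A_0$.

If $f'\in S_0$ has the signed flow $x'$, then $z=x-x'$ is a nonzero element of $K$. With the weights $\lambda_e/y_e$ on $A_0$ we get

$$d_2(f')-d_2(f)=-2\lambda^\top z+\sum_e\frac{\lambda_e}{y_e}z_e^2>0.$$

Since $z$ has a negative component, the weights $1/y_e$ on $A_0$ give

$$d_\infty(f')=\max_e|1-z_e/y_e|>1=d_\infty(f).$$

By continuity, $d(f')>d(f)$ holds on an open neighbourhood of $S_0$ in $S$, whatever weights are put on the other arcs. By compactness it holds on the rest of $S$ once those weights are large enough. □

**Lemma 5** (Existence of a descent direction)

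*Proof.* Let $y$ be graded by $\delta$. We use induction on the number of nodes and distinguish three cases.

*Case 1: All nodes of $X$ have degree at most two.* Let $M$ be the set on which $\delta$ is maximal. Some edge leaves $M$, since $y\ne0$. Follow each such edge, and continue for as long as the current node is in $X$ and has a neighbour with smaller $\delta$. This gives edge-disjoint descending paths whose inner nodes have degree two.

Put $\pi=1$ on $M$ and $\pi=0$ at all other nodes except the inner nodes of the paths. At the inner nodes choose $\pi$ so that $z$ is constant along each path. Then $z$ has the direction of $y$ on the paths and vanishes elsewhere.

If $\operatorname{div}z(v)>0$, then $v\in M$ has a lower neighbour and no higher one, so $\operatorname{div}y(v)>0$. If $v\in X$ and $\operatorname{div}z(v)<0$, then a path ends at $v$. Thus $v$ has a higher neighbour and no lower one, so $\operatorname{div}y(v)<0$. This proves (2).

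*Case 2: Some $v\in X\cup\{s\}$ is a cut node.* Write $G$ as the union of two smaller connected graphs which share only $v$. On each part where $y\ne0$ take a solution provided by the induction hypothesis.

If $v=s$, or if one of these solutions has zero net inflow at $v$, extend that solution by the zero flow. Otherwise multiply each solution by a positive factor, so that its net inflow at $v$ equals that of $y$ within the same part. Use the zero flow on a part where $y=0$. The potentials can be matched at $v$ by adding a constant, and the combined flow has $\operatorname{div}z(v)=\operatorname{div}y(v)$.

*Case 3: Neither of the previous cases applies.* Let $v\in X$ have degree at least three. No cycle through $v$ avoids $s$. Otherwise a third edge at $v$ could be continued in the connected graph $G-v$ until it meets the cycle, and $v$ would be triply connected to a node other than $s$.

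It follows that $s$ is a node of $G$ and that $G-v-s$ has components $C_1,\dots,C_k$ with $k\ge2$. As neither $v$ nor $s$ is a cut node, each $C_i$ is adjacent to $s$ and is joined to $v$ by exactly one edge. We orient this edge towards $v$ and write $y_i,z_i$ for the flows on it. We normalize all potentials to vanish at $s$.

Let $K_i$ be the polyhedral cone of potentials on $C_i\cup\{v,s\}$ which satisfy (2) at the nodes of $C_i$ and on the edges meeting $C_i$. We call $(\pi_v,z_i)$ the *trace* of $\pi\in K_i$. A nonzero element with trace $(0,0)$, extended by zero, solves the problem. We assume from now on that there is no such element.

Let $G_i$ consist of the edges meeting $C_i$ and an auxiliary edge from $s$ to $v$. It has fewer nodes than $G$. It satisfies the hypothesis of the lemma, because the auxiliary edge can be replaced by a path through another component. We may give this edge any conductance $\gamma>0$ and any flow with the sign of $\delta_v$. Unless the resulting flow on $G_i$ is zero, the induction hypothesis yields a nonzero $\pi\in K_i$ with $\pi_v\sqsubseteq\delta_v$.

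Suppose $\delta_v=0$. For each $i$ with $y\ne0$ on $G_i$ we obtain a trace $(0,z_i)$ with $z_iy_i>0$, which we scale to $(0,y_i)$. Combining these potentials, with zero on the other components, gives a solution with $\operatorname{div}z(v)=\operatorname{div}y(v)$.

Suppose $\delta_v>0$. (For $\delta_v<0$, reverse the signs of all quantities at $v$ in what follows.) Call $i$ *active* if $y_i<0$. For an active $i$ we put the flow $-y_i$ on the auxiliary edge. The condition at $v$ in $G_i$ then forces $z_i=-\gamma\pi_v$, so $(1,-\gamma)$ is a trace for every $\gamma>0$. The traces form a closed convex cone. Hence *every* pair with $\pi_v\ge0$ and $z_i\le0$ is a trace.

For an inactive $i$ we obtain a nonzero trace with $\pi_v\ge0$ and $z_i\ge0$. If one of these has $\pi_v=0$, keep it and take the zero potential on the other inactive components. Otherwise scale them all to $\pi_v=1$; this value is also used if all indices are active. In either event the inflow at $v$ from the inactive components, and from the edge $(s,v)$ if $G$ has one, is nonnegative.

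If there are active indices, choose their traces with the same $\pi_v$ so that $\operatorname{div}z(v)=0$. If there are none, then $y$ leaves $v$ along no edge, and the first condition of (2) implies the second at $v$. In both situations the combined potential is nonzero and satisfies (2). □

**Proposition 6** (Prior demand estimates)

*Proof.* Attach a new destination to each $v\in D'$ by a pendant edge, and declare $v$ a transit node. The pendant edge carries the flow $T_v$, and its travel times do not influence the equilibrium flow. Hence (3) is the distance $d_2$ of the enlarged network. A pendant edge can occur in a Wheatstone network only at the end of a tail. The critical Wheatstone networks of the enlarged network therefore correspond to the subgraphs named in the statement, and Proposition 2 applies. □

**Proposition 7** (Complete OD-matrices)

*Proof.* A flow $f\ge0$ is an equilibrium flow for some demand if and only if every used arc is a quickest path from its tail to its head. This is necessary because subpaths of quickest paths are quickest. It is sufficient because $f$ can be generated by trips along single arcs.

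Let $f^0,f^1$ be equilibrium flows, and let $l^i_a$ be the minimal travel time from the tail to the head of $a$ under $f^i$. Then $c_a(f^i_a)=\max\{c_a(0),l^i_a\}$. Put $l^\tau=(1-\tau)l^0+\tau l^1$ and define $f^\tau$ by

$$c_a(f^\tau_a)=\max\{c_a(0),\,l^\tau_a\}.$$

Each $f^\tau_a$ is continuous and monotone in $\tau$. The triangle inequalities for $l^0$ and $l^1$ carry over to $l^\tau$. If $f^\tau_a>0$ and $p$ is a path from the tail to the head of $a$, we thus have

$$c_a(f^\tau_a)=l^\tau_a\le\sum_{a'\in p}l^\tau_{a'}\le\sum_{a'\in p}c_{a'}(f^\tau_{a'}).$$

Hence $f^\tau$ is an equilibrium flow. □
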